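# On the constrained likelihood ratio with an over-specified degree of sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained likelihood ratio test of Zhu, Shen and Pan leaves the hypothesized coefficients free and allows at most $K$ of the $p$ nuisance coefficients to be nonzero. Its chi-square limit was derived with $K$ equal to the true sparsity. We ask what the limit is when $K$ is so large that the surplus variables fit a fixed fraction of the noise. For linear regression with Gaussian nuisance predictors, independent of the tested ones, we find the limit under the null hypothesis and under local alternatives. It is an explicit functional of a marked Poisson process, and it is not a rescaled chi-square. With $k$ surplus variables, the nuisance model enters only through $c=\lim 2k\log(p/K)/n$. The law is therefore the same for one surplus variable among exponentially many candidates as for order $n/\log n$ among polynomially many. No condition on signal strength is needed when the true sparsity is $o(K)$. The recalibrated test is asymptotically similar. As the number of tested coefficients grows, its limiting local power approaches that of the oracle test, whereas that of the Wald test does not.

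**Key words:** Best subset selection, cavity method, $L_0$-constraint, random energy model, Stein's method, Wilks phenomenon.

## 1 Introduction

A likelihood ratio test with more nuisance parameters than observations needs some restriction on those parameters. Zhu, Shen and Pan [14] restrict their number. Both the null and the full likelihood are maximized with at most $K$ nonzero nuisance coefficients, and the hypothesized coefficients, indexed by $B$, are not regularized. The resulting constrained maximum likelihood ratio (CMLR) $\Lambda_n(B)$ is asymptotically chi-square when $K$ equals the true sparsity $|A^0|$ and the signals are well separated from zero. Both fits then recover the true support [6], and the problem becomes classical.

In practice $|A^0|$ is unknown, and the simulations in [14] suggest that erring upward does little harm. Yet surplus variables are chosen to fit noise. When they fit a fixed fraction of it, the two maximizations may settle on unrelated models. What is the distribution of the CMLR then?

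Existing theory does not appear to reach this regime. Sur, Chen and Candès [8] obtain a rescaled chi-square limit for the likelihood ratio in high-dimensional logistic regression, where the optimization is convex. For best subset regression on noise, Fan, Shao and Zhou [3] and Fan and Zhou [4] approximate the distribution of the best fit, with an error bound that vanishes only if $\{K\log(pn)\}^7=o(n)$. Zhang [13] allows $\log p$ to be of order $n$, but for a single selected predictor. When $K\to\infty$ and $K\log(p/K)$ is of order $n$, the leading term of the residual sum of squares is known from lossy compression [10], but we know of no limit law for it. The CMLR requires the difference of two such minima, each of order $n$, to within $o_p(1)$.

We determine the limit of that difference. Suppose that $k=K-|A^0|$ satisfies $2k\log(p/K)/n\to c\in(0,\infty)$. Theorem 1 shows that $\Lambda_n(B)$ behaves as though the candidate models had independent fits, as in Derrida's random energy model [1]. For $K=1$ and independent predictors, extreme value theory leads one to expect this. The point is that the same law holds at every growth rate of $K$, although the candidates then overlap heavily. The null limit has mean $|B|(1+c)$, and chi-square calibration rejects too often at every level.

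The proof never computes the distribution of either minimum. A greedy search attains the union bound to first order, which fixes the geometry of all nearly optimal fits. Gaussian integration by parts then shows that the estimation errors of two such fits either nearly coincide or are nearly orthogonal. This dichotomy yields a Stein equation that can be solved. The greedy step adapts the encoder of Venkataramanan, Sarkar and Tatikonda [10]. Soft minima and replicas are standard in the cavity method [9], our identities are in the spirit of Ghirlanda and Guerra [5], and the last step uses Stein's way of characterizing a density [7].

Section 2 states the limit theorem and describes the limit. Section 3 treats power, and Section 4 gives a formula for critical values. The main proofs are in Section 5, and the proofs of the lemmas follow the references.

## 2 Constrained likelihood ratios

Consider the linear model
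$$Y=X_B\beta_B^0+X\theta^0+\sigma\epsilon,\qquad \epsilon\sim N(0,I_n),\tag{1}$$
and the hypothesis $H_0:\beta^0_B=0$. The $n\times m$ matrix $X_B$ is nonrandom and has rank $m=|B|$, which is fixed. The $n\times p$ matrix $X$ is independent of $\epsilon$ and has independent $N(0,\Sigma)$ rows, where $\Sigma$ has unit diagonal. By conditioning, $X_B$ may also be random and independent of $(X,\epsilon)$, as in a randomized experiment or the regression simulations tabulated in [14]. Let $A^0$ be the support of $\theta^0$. Everything except $m$ may depend on $n$.

After $\sigma$ is profiled out, the CMLR is
$$\Lambda_n(B)=n\log\frac{\mathrm{RSS}_0}{\mathrm{RSS}_1},\tag{2}$$
where
$$\mathrm{RSS}_0=\min_{\|\theta\|_0\le K}\|Y-X\theta\|^2,\qquad \mathrm{RSS}_1=\min_{\beta_B,\ \|\theta\|_0\le K}\|Y-X_B\beta_B-X\theta\|^2 .$$
As in the theory of [14], $K$ is nonrandom and the minima are global.

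### 2.1 Asymptotic distribution of $\Lambda_n(B)$ under over-specification

**Assumption 1** (Degree of over-specification). With $k=K-|A^0|\ge1$, we have $K=O(k)$, $p/K\to\infty$ and
$$\frac{2k\log(p/K)}{n}\to c\in(0,\infty).$$

**Assumption 2** (Dependence among predictors). $\log\lambda_{\max}(\Sigma)=o\{\log(p/K)\}$.

**Assumption 3** (Nuisance signal). Either

(a) $|A^0|=o(K)$, or

(b) $\inf\{\sigma^{-2}(\theta-\theta^0)^\top\Sigma(\theta-\theta^0):\ \|\theta\|_0\le K,\ A^0\not\subseteq\operatorname{supp}\theta\}\to\infty$.

Assumption 2 puts no lower bound on any eigenvalue, so $\Sigma$ may be singular. Under Assumption 3(a) the nonzero entries of $\theta^0$ are arbitrary. An example is $p=n^2$, $K=\lfloor cn/(2\log n)\rfloor$ and $|A^0|=o(n/\log n)$. Assumption 3(b) is a separation condition that also admits cases such as fixed $K=|A^0|+1$ with $\log p\sim cn/2$.

Put $q=e^{-c}$. Take the following objects to be independent: a vector $z\sim N(\mu,I_m)$ with $\|\mu\|^2=\lambda$, standard normal vectors $Z_1,Z_2,\ldots$ in $\mathbb R^m$, and a unit-rate Poisson process $0<\Gamma_1<\Gamma_2<\cdots$. Define
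$$L_{m,c,\lambda}=\min_{i\ge1}\Big\{2\log\frac{\Gamma_i}{\Gamma_1}+\zeta_i\Big\},\qquad \zeta_i=q^{-1}\big\|z+\sqrt{1-q}\,Z_i\big\|^2.\tag{3}$$

**Theorem 1** *(Sampling distribution under over-specification). Under Assumptions 1–3, if $\|X_B\beta_B^0\|^2/\sigma^2\to\lambda\in[0,\infty)$, then*
$$\Lambda_n(B)\xrightarrow{d}L_{m,c,\lambda}.$$

Informally, $i$ indexes the competing models. The term $2\log(\Gamma_i/\Gamma_1)$ is the deviance of the $i$th best model from the best, and $\zeta_i$ is the cost of setting $\beta_B=0$ within that model. The null fit may switch models to lower this cost.

The theorem also covers the truncated $L_1$-constraint $\sum_j\min(|\theta_j|/\tau,1)\le K$ over the range $\tau\le\sigma[6/\{(n+2)p\lambda_{\max}(X^\top X)\}]^{1/2}$ used in [14]. A feasible vector differs from a $K$-sparse one by at most $\tau\sqrt K$ in Euclidean norm. Hence each $\mathrm{RSS}_j^{1/2}$, which is shown below to be of order $\sigma\sqrt n$, changes by at most $\sigma\{6K/(np)\}^{1/2}$. The statistic changes by $O_p(\sqrt{K/p})=o_p(1)$.

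We do not treat dependence between $X_B$ and $X$. Lemma 1 of [14] shows that the statistic can diverge when the nuisance predictors are aligned with the tested column.

### 2.2 The limiting distribution

**Proposition 1** *(Properties of the limit). Write $L=L_{m,c,\lambda}$. For $\ell\ge0$,*
$$P(L>\ell\mid z)=\frac{P(\zeta_1>\ell\mid z)}{E[\max\{1,e^{(\ell-\zeta_1)/2}\}\mid z]}.\tag{4}$$

*(i) For a standard exponential variable $\Gamma_1'$,*
$$L=\|z\|^2+mc+2\log(\Gamma_1'/\Gamma_1).\tag{5}$$
*In particular, $EL=m(1+c)+\lambda$.*

*(ii) If $\lambda=0$, then $P(L>\ell)>P(\chi^2_m>\ell)$ for every $\ell>0$.*

*(iii) If $\lambda=0$, then as $\ell\to\infty$,*
$$P(L>\ell)\sim(e^{mc/2}-1)\,P(\chi^2_{m+2}>\ell).\tag{6}$$

*(iv) As $c\to0$, $L\xrightarrow{d}\chi^2_m(\lambda)$. As $c\to\infty$, $L-mc$ converges in distribution to $\chi^2_m(\lambda)$ plus twice an independent standard logistic variable.*

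Consequently the null limit is not of the form $a\chi^2_\nu$. By (6), that would force $a=1$, $\nu=m+2$ and $mc=2\log2$, while the mean would force $mc=2$. In contrast to [8], no rescaling restores a chi-square limit, even with a change in the degrees of freedom.

## 3 Power analysis

We compare the recalibrated CMLR test with the Wald test built on the same fit. This requires the distribution of the constrained estimate.

### 3.1 Asymptotic normality

Let $\hat\beta_B$ attain $\mathrm{RSS}_1$, and let $\hat\sigma^2=\mathrm{RSS}_1/n$. Any ties in $\theta$ are broken using only the residuals of $(Y,X)$ on $X_B$.

**Proposition 2** *(Distribution of the constrained estimate). Under Assumptions 1–3, for any $\beta_B^0$, we have $\hat\sigma^2/\sigma^2\to q$ in probability and*
$$\sigma^{-1}(X_B^\top X_B)^{1/2}(\hat\beta_B-\beta_B^0)\xrightarrow{d}N\big(0,(2-q)I_m\big).$$

Both effects are known qualitatively. Spurious variables deflate the residual variance [2], and the variance of an adjusted treatment effect is governed by the prediction error of the adjustment [12].

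### 3.2 Local power analysis

Let $\ell_\alpha$ be the upper $\alpha$-quantile of $L_{m,c,0}$. The recalibrated CMLR test rejects when $\Lambda_n(B)>\ell_\alpha$. The corrected Wald test rejects when
$$\frac{q\|X_B\hat\beta_B\|^2}{(2-q)\hat\sigma^2}>\chi^2_{m,\alpha}.$$
Under Assumption 3(a), $c=\lim 2K\log(p/K)/n$, so neither test involves an unknown parameter.

**Theorem 2** *(Local power). Under the conditions of Theorem 1, both tests have limiting size $\alpha$, and their limiting powers are*
$$\pi_{LR}=P(L_{m,c,\lambda}>\ell_\alpha),\qquad \pi_W=P\big\{\chi^2_m\big(\lambda/(2-q)\big)>\chi^2_{m,\alpha}\big\}.$$
*If $m\to\infty$ in these expressions, with $\lambda=\rho\sqrt{2m}$ and $\rho,c$ fixed, then*
$$\pi_{LR}\to\Phi\{\rho+\Phi^{-1}(\alpha)\},\qquad \pi_W\to\Phi\{\rho/(2-q)+\Phi^{-1}(\alpha)\}.$$

The limit of $\pi_{LR}$ is also that of the oracle chi-square test, which knows $\theta^0$ and $\sigma$. In this iterated limit, over-specification moves the centering in the generalized Wilks phenomenon of [14] from $m$ to $m(1+c)$. The variance and the local power are unchanged.

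## 4 Computation

Critical values require only a one-dimensional integral. Let $\mathcal F_m(\cdot\,;\lambda)$ be the distribution function of $\chi^2_m(\lambda)$. With $S\sim\chi^2_m(\lambda)$,
$$P(L_{m,c,\lambda}>\ell)=E\left[\frac{J(S)}{J(S)+q^{m/2}e^{(\ell-S)/2}\,\mathcal F_m\big(\frac{\ell}{1-q};\frac{qS}{1-q}\big)}\right],\tag{7}$$
where $J(S)=1-\mathcal F_m\big(\frac{q\ell}{1-q};\frac{S}{1-q}\big)$. By (4), this is continuous and strictly decreasing in $\ell$, so bisection finds $\ell_\alpha$.

We prove no rate of convergence and report no simulations. When $p$ is polynomial in $n$, convergence may be slow.

## 5 Appendix

Throughout, Assumptions 1–3 hold, $C$ denotes constants free of $n$, and a dot denotes the Euclidean or Frobenius inner product. Assumption 1 gives $K=o(n)$ and $\log\binom pK=O(n)$.

Write $X=W\Sigma^{1/2}$, where $W$ has independent standard normal entries. Rotating $\mathbb R^n$ changes neither $\Lambda_n(B)$ nor the law of $(\epsilon,W)$. We may therefore assume that $X_B$ spans the first $m$ coordinates and that $X_B\beta_B^0=\sigma(\mu_n,0)$, with $\mu_n\to\mu$ in Theorem 1.

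Let $\Pi$ extract the first $m$ rows, and put $z=\Pi\epsilon$. For $u$ in
$$\mathcal V=\{\sigma^{-1}\Sigma^{1/2}(\theta-\theta^0):\|\theta\|_0\le K\},$$
define $r(u)=\epsilon-Wu$ and
$$Q_0(u)=\|r(u)\|^2,\quad Q_1(u)=Q_0(u)-\|\Pi r(u)\|^2,\quad t(u)=\frac{\|r(u)\|^2}n,\quad s(u)=\frac{\epsilon\cdot r(u)}n.$$
Then $\mathrm{RSS}_1=\sigma^2\min_{\mathcal V}Q_1$, and under $H_0$ also $\mathrm{RSS}_0=\sigma^2\min_{\mathcal V}Q_0$.

**Lemma 1** *(Restricted eigenvalues). Given $e^{O(n)}$ nonrandom subspaces of maximal dimension $o(n)$, there is a constant $\kappa\in(0,1)$ such that, for large $n$, with probability at least $1-2e^{-n}$, every $u$ in their union satisfies*
$$\kappa\sqrt n\,\|u\|\le\|Wu\|\le\kappa^{-1}\sqrt n\,\|u\|.\tag{8}$$

The set $\mathcal V-\mathcal V$ lies in $\binom pK^2$ subspaces of dimension at most $2K$, and it contains $\mathcal V$ because $0\in\mathcal V$. Any minimizer $u$ of $Q_0$ or $Q_1$ has $Q_1(u)\le\|\epsilon\|^2$. By Lemma 1 applied to the last $n-m$ rows, there is a constant $R\ge1$ such that, with probability tending to one, all minimizers lie in $\mathcal V_R=\{u\in\mathcal V:\|u\|\le R\}$.

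For large $n$, $\mathcal V_R$ lies in $e^{nc/2+o(n)}$ subspaces of dimension at most $K+1$. Indeed, there are $\binom pK$ supports under Assumption 3(a), and at most $\binom pk$ relevant ones under 3(b). Hence, for $0<\delta<1$, $\mathcal V_R$ contains a $\delta$-net of itself with at most
$$q^{-n/2}e^{o(n)}(3R/\delta)^{K+1}\tag{9}$$
points.

**Lemma 2** *(The union bound is attained). $\min_{\mathcal V}t\le q+o_p(1)$.*

**Lemma 3** *(Geometry of nearly optimal fits). For each $\eta>0$ there is $\delta>0$ such that, for large $n$, the following holds with probability at least $1-e^{-\delta n}$. All $u,u'\in\mathcal V_R$ with $t(u),t(u')\le q+\delta$ satisfy*
$$|t(u)-q|\le\eta,\quad|s(u)-q|\le\eta,\quad\big|\|u\|^2-(1-q)\big|\le\eta,\quad u\cdot u'\ge-\eta.\tag{10}$$

We now smooth the minima. Let $\mathcal N\subset\mathcal V_R$ be a nonrandom $n^{-2}$-net with $\log|\mathcal N|=O(n\log n)$. Put $b=n^2$ and, for $j=0,1$,
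$$F_j=-b^{-1}\log\sum_{u\in\mathcal N}e^{-bQ_j(u)},\qquad G_j(u)=e^{-b\{Q_j(u)-F_j\}},\qquad D=F_0-F_1\ge0.$$
Given $(\epsilon,W)$, draw $w,w'$ from $G_0$ and $v$ from $G_1$, independently. Probabilities and expectations include these draws. Write
$$r=r(w),\quad r'=r(w'),\quad y=\Pi r,\quad y'=\Pi r',\quad x=\Pi r(v).$$
Let $\tilde r$ be $r(v)$ with its first $m$ entries set to zero. Since $G_1$ does not involve the first $m$ rows, $x\sim N(z,\|v\|^2I_m)$ given $(v,z)$. Below, $f$ is any smooth function with $f$ and $f'$ bounded on $[0,\infty)$.

**Lemma 4** *(A typical event). There are $\eta_n\to0$ and events $\mathcal G_n$, with $P(\mathcal G_n^c)\le e^{-\sqrt n}$ for large $n$, on which:*

*(a) (8) holds on $\mathcal V-\mathcal V$;*

*(b) $Q_0(w)-F_0$, $Q_0(w')-F_0$ and $Q_1(v)-F_1$ lie in $[0,n^{-1/2}]$;*

*(c) $|\|\epsilon\|^2/n-1|\le\eta_n$, $\|x\|^2\le n\eta_n$, and (10) holds with $\eta=\eta_n$ for all $u,u'\in\{v,w,w'\}$;*

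*(d) $\|y\|^2-n^{-1/2}\le D\le\|x\|^2+n^{-1/2}$.*

*Moreover, $(D,x,y,z)$ is tight, and under $H_0$, $\Lambda_n(B)=D/q+o_p(1)$.*

**Lemma 5** *(Integration by parts). Let $T(r,\epsilon)\in\mathbb R^n$ be smooth, of polynomial growth together with its derivatives, and satisfy $T(r,\epsilon)\cdot r\equiv0$. With $T=T(r,\epsilon)$ and $T'=T(r',\epsilon)$,*
$$\begin{aligned}E\big[f(D)\{T\cdot\epsilon+\|w\|^2\operatorname{div}_rT\}\big]={}&2E\big[f'(D)(v\cdot w)\,T\cdot\tilde r\big]\\&+E\big[\{bf(D)+f'(D)\}(w\cdot w')\,(T-T')\cdot(r-r')\big].\end{aligned}\tag{11}$$

**Lemma 6** *(Two null fits). Let $\Delta^2=\|w-w'\|^2+\|r-r'\|^2/n+\|y-y'\|^2$. Then*
$$bE\Delta^2=O(1),\qquad bE\big[|w\cdot w'|\,\Delta^2\big]\to0.\tag{12}$$

**Lemma 7** *(The null and full fits coincide or are orthogonal). In probability,*
$$|v\cdot w|\,\big\{\|r(v)-r(w)\|^2/n+\|x-y\|\big\}\to0.$$

For a smooth, compactly supported $h:\mathbb R^m\to\mathbb R^m$, define
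$$\mathcal S_1h(\xi)=(1-q)\operatorname{div}h(\xi)+(z-\xi)\cdot h(\xi),\qquad \mathcal S_0h(\xi)=\mathcal S_1h(\xi)-\frac{1-q}q\,\xi\cdot h(\xi).$$

**Lemma 8** *(A Stein equation). For all such $h$ and every smooth, compactly supported $\psi:\mathbb R^m\to\mathbb R$,*
$$E\big[\psi(z)\{f(D)\,\mathcal S_1h(x)+(1-f(D))\,\mathcal S_0h(y)\}\big]\to0.\tag{13}$$

**Proof of Theorem 1:** First assume $H_0$, and let $(D,x,y,z)$ now denote a subsequential weak limit. Then $z\sim N(0,I_m)$ and $\|y\|^2\le D\le\|x\|^2$. The integrand in (13) is bounded and continuous, so its expectation under the limit is zero. By bounded convergence, this remains true for $f(D)=1\{D>q\ell\}$, where $\ell>0$.

Let $\xi=x$ if $D>q\ell$, and $\xi=y$ otherwise. The bounds on $D$ give
$$\{D>q\ell\}=\{\|\xi\|^2>q\ell\}.$$
The identity therefore involves only $\xi$ and $z$. It reads
$$E\big[\psi(z)\{\operatorname{div}h(\xi)-h(\xi)\cdot\nabla\Psi_z(\xi)\}\big]=0,\qquad \Psi_z(\xi)=\frac{\|\xi-z\|^2}{2(1-q)}-\frac12\Big(\ell-\frac{\|\xi\|^2}q\Big)_+,$$
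where on the sphere $\|\xi\|^2=q\ell$ the gradient is taken from the inside.

Let $\nu_z$ be the law of $\xi$ given $z$. Using a countable dense family of fields $h$, we obtain $\nabla\nu_z=-\nu_z\nabla\Psi_z$ in the sense of distributions, for almost every $z$. A measure whose gradient is a locally finite measure has a density. The equation then places this density in $W^{1,1}_{\rm loc}$. Since $\Psi_z$ is locally Lipschitz, the product of the density and $e^{\Psi_z}$ has zero gradient.

Thus $\nu_z$ is $N(z,(1-q)I_m)$ reweighted by $\max\{1,e^{(\ell-\|\xi\|^2/q)/2}\}$. It follows that $P(D/q>\ell\mid z)$ equals the right side of (4). This identifies every subsequential limit of $(D/q,z)$, and Lemma 4 gives $(\Lambda_n(B),z)\xrightarrow{d}(L_{m,c,0},z)$.

Under the alternative, $\Lambda_n(B)$ is the same function of $(\epsilon+(\mu_n,0),W)$. The likelihood ratio for this shift is $\exp(\mu_n\cdot z-\|\mu_n\|^2/2)$, which is uniformly integrable under $H_0$. The joint convergence therefore persists, with the same conditional law given $z$ and with $z\sim N(\mu,I_m)$. ∎

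**Proof of Proposition 1:** Given $z$ and $\Gamma_1=g$, the number of $i\ge2$ with $\Gamma_i\le ge^{(\ell-\zeta_i)/2}$ is Poisson with mean $gE[(e^{(\ell-\zeta_1)/2}-1)_+\mid z]$. We have $L>\ell$ exactly when this number is zero and $\zeta_1>\ell$. Integrating against $e^{-g}dg$ gives (4).

Completing the square shows that $E[e^{-\zeta_1/2}\mid z]=q^{m/2}e^{-\|z\|^2/2}$. Given $z$, the points $\Gamma_ie^{\zeta_i/2}$ form a Poisson process with this rate. Their minimum is exponential, which proves (i).

The same calculation shows that reweighting by $e^{-\zeta_1/2}$ gives $\zeta_1$ the conditional law of $\tilde\zeta=\|\sqrt q\,z+\sqrt{1-q}\,Z_1\|^2$. With $M(z)=q^{m/2}e^{(\ell-\|z\|^2)/2}$, the denominator in (4) is therefore
$$P(\zeta_1>\ell\mid z)+M(z)P(\tilde\zeta\le\ell\mid z),$$
which gives (7). By its form in (4), the denominator is strictly larger than $M(z)$. Hence $P(L\le\ell\mid z)<P(\tilde\zeta\le\ell\mid z)$. This proves (ii), since $\tilde\zeta\sim\chi^2_m$ when $\lambda=0$.

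As $c\to0$, the ratio (4) tends to $1\{\|z\|^2>\ell\}$ for almost every $z$. As $c\to\infty$, its value at $mc+\ell$ tends to $\{1+e^{(\ell-\|z\|^2)/2}\}^{-1}$. This proves (iv).

For (iii), write
$$P(L>\ell)=(2\pi q)^{-m/2}e^{-\ell/2}\int M(z)P(L>\ell\mid z)\,dz$$
and substitute $z=\sqrt\ell\,\xi$. The denominator in (4) lies between $\max\{1,M\}$ and $1+M$. The integrand therefore tends to $1\{q<\|\xi\|^2<1\}$ almost everywhere, and for $\ell\ge1$ it is at most $\min\{1,e^{(1-\|\xi\|^2)/2}\}$. Hence
$$P(L>\ell)\sim(q^{-m/2}-1)\frac{(\ell/2)^{m/2}e^{-\ell/2}}{\Gamma(m/2+1)},$$
which is (6). ∎

**Proof of Proposition 2:** The minimizer $\hat v$ of $Q_1$ depends only on the last $n-m$ rows, and $X_B(\hat\beta_B-\beta_B^0)=\sigma(\Pi r(\hat v),0)$. Given $\hat v$, the vector $\Pi r(\hat v)$ is $N(0,(1+\|\hat v\|^2)I_m)$. Since $\hat v\in\mathcal V_R$ with probability tending to one, $t(\hat v)\le\min_{\mathcal V}t+O_p(1/n)$. Lemmas 2 and 3 give $t(\hat v)\to q$ and $\|\hat v\|^2\to1-q$ in probability. Both claims follow. ∎

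**Proof of Theorem 2:** The sizes and powers follow from Theorem 1 and Proposition 2, because the limit laws are continuous. For $\lambda=\rho\sqrt{2m}$ and $m\to\infty$, (5) gives
$$\frac{L_{m,c,\lambda}-m(1+c)}{\sqrt{2m}}=\frac{\|z\|^2-m}{\sqrt{2m}}+o_p(1)\xrightarrow{d}N(\rho,1).$$
The case $\rho=0$ locates $\ell_\alpha$, and the general case gives the limit of $\pi_{LR}$. The same normal approximation to the noncentral chi-square gives the limit of $\pi_W$. ∎

## References

[1] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 24:2613–2626, 1981.

[2] J. Fan, S. Guo, and N. Hao. Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *Journal of the Royal Statistical Society, Series B*, 74:37–65, 2012.

[3] J. Fan, Q.-M. Shao, and W.-X. Zhou. Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *The Annals of Statistics*, 46:989–1017, 2018.

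[4] J. Fan and W.-X. Zhou. Guarding against spurious discoveries in high dimensions. *Journal of Machine Learning Research*, 17, 2016. arXiv:1512.01617.

[5] S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. *Journal of Physics A*, 31:9149–9155, 1998.

[6] X. Shen, W. Pan, Y. Zhu, and H. Zhou. On constrained and regularized high-dimensional regression. *Annals of the Institute of Statistical Mathematics*, 65:807–832, 2013.

[7] C. Stein. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

[8] P. Sur, Y. Chen, and E. J. Candès. The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probability Theory and Related Fields*, 175:487–558, 2019.

[9] M. Talagrand. *Mean Field Models for Spin Glasses*, Volumes I and II. Springer, 2011.

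[10] R. Venkataramanan, T. Sarkar, and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Transactions on Information Theory*, 60:3265–3278, 2014.

[11] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[12] S. Wager, W. Du, J. Taylor, and R. J. Tibshirani. High-dimensional regression adjustments in randomized experiments. *Proceedings of the National Academy of Sciences*, 113:12673–12678, 2016.

[13] K. Zhang. Spherical cap packing asymptotics and rank-extreme detection. *IEEE Transactions on Information Theory*, 63, 2017. arXiv:1511.06198.

[14] Y. Zhu, X. Shen, and W. Pan. On high-dimensional constrained maximum likelihood inference. *Journal of the American Statistical Association*, 115:217–230, 2020.

## A Proofs of Lemmas 1–8

**Proof of Lemma 1:** This is a standard net argument [11]. On a $d$-dimensional subspace, the operator norm of $W$ exceeds $\sqrt n+\sqrt d+a$ with probability at most $e^{-a^2/2}$. A union bound gives the upper inequality for all small $\kappa$.

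For a unit vector $u$, Chernoff's bound gives $P(\|Wu\|\le2\kappa\sqrt n)\le(2\kappa\sqrt e)^n$. Each unit sphere has a $\kappa^2$-net with $e^{o(n)}$ points. For small $\kappa$, with probability at least $1-e^{-n}$, all these net points satisfy $\|Wu\|>2\kappa\sqrt n$. Together with the upper inequality, this gives the lower one. ∎

**Proof of Lemma 2:** The columns $a_j$ of $\Sigma^{1/2}$ are unit vectors. Put $\eta=1/\log(p/K)$ and $N=\lfloor\eta p/\{K\lambda_{\max}(\Sigma)\}\rfloor$. By Assumption 2, $\log N\sim\log(p/K)$.

For an orthogonal projection $P$ of rank less than $kN$,
$$\sum_j\|Pa_j\|^2\le kN\lambda_{\max}(\Sigma)\le\eta p,$$
so some $j$ has $\|Pa_j\|^2\le\eta$. We can thus choose columns one at a time, relabelled $a_1,\ldots,a_{kN}$, whose Gram–Schmidt vectors $e_j$ satisfy $\|a_j-e_j\|^2\le2\eta$.

The vectors $g_j=We_j$ are independent and standard normal. Divide them into $k$ groups of size $N$. Starting from $r_0=\epsilon$, let $r_i$ be the shortest residual obtained by regressing $r_{i-1}$ on one vector of group $i$.

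Given the past, the $N$ variables $-\log\{1-\cos^2(r_{i-1},g_j)\}$ are independent, with density proportional to $e^{-(n-1)a/2}(1-e^{-a})^{-1/2}$ at $a>0$. The ratio of this density to that of $\chi^2_1/(n-1)$ is increasing. Hence $(n-1)\log(\|r_0\|^2/\|r_k\|^2)$ stochastically dominates a sum of $k$ independent maxima, each of $N$ independent $\chi^2_1$ variables. Each maximum, divided by $2\log N$ and truncated at one, tends to one in $L^1$. The sum is thus at least $\{1-o_p(1)\}2k\log N$, and $\|r_k\|^2/n\le q+o_p(1)$.

Write $r_k=\epsilon-\sum_j\gamma_jg_j$, with $\|\gamma\|_0\le k$. Apply Lemma 1 to the $N^k$ subspaces spanned by the $a_j$ and $e_j$ with one index from each group. Since $\|r_k\|\le\|\epsilon\|$, it gives $\|\gamma\|=O_p(1)$.

Reversing the sign of $g_j$ reverses that of $\gamma_j$ and changes no other coefficient. Given the absolute values of the $\gamma_j$, their signs are therefore independent and uniform. The conditional mean of $\|\sum_j\gamma_j(a_j-e_j)\|^2$ is then at most $2\eta\|\gamma\|^2=o_p(1)$. By Lemma 1 again, $u=\sum_j\gamma_ja_j$ satisfies $\|r(u)-r_k\|=o_p(\sqrt n)$. Finally, $u\in\mathcal V$ because $\|\theta^0+\sigma\gamma\|_0\le K$. ∎

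**Proof of Lemma 3:** By (9), $\mathcal V_R$ has a net $\mathcal N_0$ of mesh $K/n\to0$ with at most $q^{-n/2}e^{o(n)}$ points. When (8) holds and $\|\epsilon\|^2\le2n$, moving to the nearest net points changes every quantity in the lemma by $o(1)$. It suffices to treat $\mathcal N_0$.

Condition on $\epsilon$ and assume $|\|\epsilon\|^2/n-1|\le\delta$, which fails with exponentially small probability. Put
$$\omega(u)=\exp\{\|\epsilon\|^2/2-\|r(u)\|^2/(2q)\},\qquad a=q+\|u\|^2.$$
If $t(u)\le q+\delta$, then $\omega(u)\ge e^{-n\delta/q}$. A Gaussian integral gives
$$E[\omega(u)\mid\epsilon]=(q/a)^{n/2}e^{\|\epsilon\|^2(1-1/a)/2}\le q^{n/2}\exp\Big\{-\frac n2\Big(\log a+\frac1a-1\Big)+\frac{n\delta}q\Big\}.\tag{A.1}$$
The function $\log a+1/a-1$ is positive except at $a=1$. Given $\eta_1>0$, Markov's inequality and a union bound show that, for small $\delta$, all net points with $t(u)\le q+\delta$ have $|a-1|\le\eta_1$, except with exponentially small probability.

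Under the conditional law reweighted by $\omega(u)$,
$$r(u)\sim N\big(q\epsilon/a,\ \{q(a-q)/a\}I_n\big).$$
When $a=1$ and $\|\epsilon\|^2=n$, both $s(u)$ and $t(u)$ have mean $q$ under this law. For all small $\eta_1$ and $\delta$, the reweighted probability that either differs from $q$ by more than $\eta$ is therefore at most $e^{-\delta_1n}$, where $\delta_1>0$ depends only on $\eta$ and $q$. Multiplying by (A.1) and by $e^{n\delta/q}|\mathcal N_0|$ gives an exponentially small bound when $\delta$ is small. This proves the first three inequalities in (10).

For the last, let $\Xi$ be $qI_2$ plus the Gram matrix of $u$ and $u'$. Then
$$E[\omega(u)\omega(u')\mid\epsilon]=q^n(\det\Xi)^{-n/2}\exp\big\{\|\epsilon\|^2\big(1-\tfrac12\mathbf 1^\top\Xi^{-1}\mathbf 1\big)\big\}.$$
If $\|\epsilon\|^2=n$, $\Xi$ has unit diagonal and $u\cdot u'=-g\le-\eta$, this equals
$$q^n\exp\Big[-n\Big\{\frac g{1-g}+\frac12\log(1-g^2)\Big\}\Big]\le q^ne^{-n\eta/2}.$$
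The matrices $\Xi$ range over a compact set of positive definite matrices. By continuity, the bound $q^ne^{-n\eta/3}$ holds whenever $u\cdot u'\le-\eta$ and $\eta_1,\delta$ are small. A union bound over at most $q^{-n}e^{o(n)}$ pairs excludes this case. Decreasing $\delta$ once more gives the stated probability. ∎

**Proof of Lemma 4:** Part (a) is Lemma 1. Part (b) fails with probability at most $3|\mathcal N|e^{-n^{3/2}}$. It implies (d), because $F_0\le Q_1(v)+\|x\|^2$ and $F_1\le Q_0(w)-\|y\|^2$.

The function $\min_{\mathcal N}\|r(u)\|$ is $(1+R^2)^{1/2}$-Lipschitz in $(\epsilon,W)$. By Lemmas 1 and 2, its median is at most $\{n(q+o(1))\}^{1/2}$. Gaussian concentration shows that $P\{F_0>n(q+\delta)\}$ is exponentially small for every $\delta>0$. So is $P(\|x\|^2>n\delta)$. Under (b), each of $Q_0(v)$, $Q_0(w)$ and $Q_0(w')$ is at most $F_0+n^{-1/2}+\|x\|^2$. By Lemma 3, part (c) with any fixed $\eta$ in place of $\eta_n$ fails with exponentially small probability. Now let $\eta_n\to0$ slowly enough.

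Tightness follows from (d) and the conditional law of $x$. With probability tending to one, passing from $\mathcal V$ to $\mathcal N$ changes each minimum by $O(1/n)$. Smoothing changes it by at most $b^{-1}\log|\mathcal N|=o(1)$. Hence $\min_{\mathcal V}Q_j=F_j+o_p(1)$. Since $F_0/n\to q$ in probability by (b) and (c), expanding the logarithm in (2) proves the last claim. ∎

In the remaining proofs, every integrand is bounded by a polynomial in $n$, $\|\epsilon\|$ and $\max_{\mathcal N}\|Wu\|$. The moments of these variables grow polynomially in $n$. By the Cauchy–Schwarz inequality, $\mathcal G_n^c$ contributes $o(1)$ to every expectation, even after multiplication by $b$. We therefore estimate integrands only on $\mathcal G_n$.

**Proof of Lemma 5:** Fix $u\in\mathcal N$ and write $T=T(r(u),\epsilon)$. Then $W\cdot(Tu^\top)=T\cdot Wu=T\cdot\epsilon$. The divergence of $Tu^\top$ as a function of $W$ is $-\|u\|^2\operatorname{div}_rT$.

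Let $\partial$ denote the derivative in $W$ along $Tu^\top$. Then $\partial Q_0(u')=-2(u\cdot u')\,T\cdot r(u')$, which vanishes at $u'=u$. With $\langle\cdot\rangle$ denoting the average over $w'$ and $v$,
$$\partial F_0=-2\langle(u\cdot w')\,T\cdot r'\rangle,\qquad\partial F_1=-2\langle(u\cdot v)\,T\cdot\tilde r\rangle,\qquad\partial G_0(u)=bG_0(u)\,\partial F_0.$$
Integrate $E[W\cdot(Tu^\top)f(D)G_0(u)]$ by parts and sum over $u$. The result is (11) with $-2T\cdot r'$ in place of $(T-T')\cdot(r-r')$. By symmetry in $w$ and $w'$, we may replace $-2T\cdot r'$ by $-T\cdot r'-T'\cdot r$, which equals $(T-T')\cdot(r-r')$. ∎

**Proof of Lemma 6:** Put $d=\|r-r'\|/\sqrt n$. On $\mathcal G_n$ we have $\|w-w'\|\le d/\kappa$. The rows of $(\epsilon,W)$ are exchangeable, and $G_0$ is invariant under their permutations. Thus, for any function $g$,
$$E\big[g(w,w')\|y-y'\|^2\big]=mE\big[g(w,w')d^2\big].$$
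It therefore suffices to prove (12) with $d$ in place of $\Delta$.

Write $s,t$ for $s(w),t(w)$, and $s',t'$ for the values at $w'$. Integration by parts in $\epsilon$ gives
$$E[\epsilon\cdot r]=n-2bE[r\cdot(r-r')]=n-bE\|r-r'\|^2.$$
Hence $bEd^2=1-Es\to1-q$, which is the first claim.

For the second, take $T_1=(sr-t\epsilon)/n$, which is orthogonal to $r$. On $\mathcal G_n$,
$$T_1\cdot\epsilon+\|w\|^2\operatorname{div}_rT_1=s^2-\frac{t\|\epsilon\|^2}n+\|w\|^2s\,\frac{n-1}n=q^2-q+(1-q)q+o(1)=o(1).\tag{A.2}$$
Expanding, with $r\cdot r'/n=(t+t'-d^2)/2$, gives
$$2(T_1-T_1')\cdot(r-r')=(s+s')d^2-(s-s')(t-t').\tag{A.3}$$
On $\mathcal G_n$ we have $|s-s'|\le Cd$, and $|t-t'|\le n^{-3/2}$ by Lemma 4(b). In (11) with $f=1$, the last term of (A.3) thus contributes at most
$$Cbn^{-3/2}Ed\le Cn^{-1/2}(bEd^2)^{1/2}\to0.$$
Since $s+s'=2q+o(1)$, (11) and (A.2) yield $bE[(w\cdot w')d^2]\to0$. The claim follows because $|w\cdot w'|\le w\cdot w'+2\eta_n$ on $\mathcal G_n$. ∎

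**Proof of Lemma 7:** Put $d_*^2=\|r(v)-r(w)\|^2/n$. On $\mathcal G_n$ we have $\|\tilde r-r(v)\|=\|x\|=o(\sqrt n)$, and so
$$r\cdot\tilde r/n=q-d_*^2/2+o(1),\qquad\epsilon\cdot\tilde r/n=q+o(1).\tag{A.4}$$
Thus $T_1\cdot\tilde r=-qd_*^2/2+o(1)$.

Apply (11) with $T_1$ and $f(D)=e^{-D}$. The left side tends to zero by (A.2). The last term tends to zero by Lemma 6, since $|t-t'|\le Cd$ makes (A.3) at most $Cd^2$ in absolute value. Hence $E[e^{-D}(v\cdot w)d_*^2]\to0$. Now $v\cdot w\ge-\eta_n$ on $\mathcal G_n$, and $D$ is tight. Using (8) as well, we obtain
$$|v\cdot w|\,d_*^2\to0,\qquad|v\cdot w|\,\|v-w\|^2\to0\quad\text{in probability}.\tag{A.5}$$

It remains to compare $x$ and $y$. Fix $\delta\in(0,1)$ and a smooth, compactly supported $\phi\ge0$ on $\mathbb R^{2m}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and zero on $[4,\infty)$. Define the $m\times p$ matrix
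$$U=\phi(x,y)\,\chi(\|w-v\|^2/\delta^2)\,(x-y)(w-v)^\top,$$
and define $U'$ by replacing $(w,y)$ with $(w',y')$. The constants below depend on $\phi$ but not on $\delta$.

Since $x-y=\Pi W(w-v)$, we have $\Pi W\cdot U=\phi\chi\|x-y\|^2$. For fixed $v$ and $w$, the divergence of $U$ in $\Pi W$ is $O(\delta)$. As $G_1$ does not involve $\Pi W$, integration by parts in $\Pi W$ and symmetrization give
$$E\big[\phi\chi\|x-y\|^2\big]\le C\delta+bE\big[(U-U')\cdot(yw^\top-y'w'^\top)\big].$$

The map $u\mapsto\chi(\|u\|^2/\delta^2)u$ is bounded by $2\delta$ and is Lipschitz uniformly in $\delta$. Hence $\|U-U'\|_F\le C\min(\delta,\Delta)$. If $U\ne U'$, one of $y,y'$ has norm at most $C$, and so $\|yw^\top-y'w'^\top\|_F\le C\Delta$.

On $\mathcal G_n$, for large $n$, either $w\cdot w'\ge(1-q)/2$ or $\|w-w'\|^2\ge(1-q)/2$. In both cases,
$$\min(\delta,\Delta)\,\Delta\le C(|w\cdot w'|+\delta)\Delta^2.$$
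Lemma 6 therefore gives
$$\limsup_nE\big[\phi(x,y)\|x-y\|^2\,1\{\|v-w\|\le\delta\}\big]\le C\delta.$$
By (A.5), $|v\cdot w|\,1\{\|v-w\|>\delta\}\to0$ in probability. Letting $\delta\to0$, we conclude that $E[\phi(x,y)\|x-y\|^2|v\cdot w|]\to0$. The lemma follows because $\phi$ is arbitrary and $(x,y)$ is tight. ∎

**Proof of Lemma 8:** First integrate by parts in $\Pi W$ along $\psi(z)h(x)v^\top$. Here $\Pi Wv=z-x$, and neither $G_1$ nor $F_1$ involves $\Pi W$. Since $\|v\|^2=1-q+o(1)$ on $\mathcal G_n$,
$$E[\psi(z)f(D)\,\mathcal S_1h(x)]=-2E[\psi(z)f'(D)(v\cdot w)\,y\cdot h(x)]+o(1).\tag{A.6}$$

Next use (11) with
$$T_2=\psi(z)\big\{t\,(h(y),0)-(y\cdot h(y))\,r/n\big\},$$
which is orthogonal to $r$. Direct calculation gives
$$T_2\cdot\epsilon=\psi(z)(tz-sy)\cdot h(y),\qquad \operatorname{div}_rT_2=\psi(z)\{t\operatorname{div}h(y)-y\cdot h(y)\}+O(1/n).$$
On $\mathcal G_n$, the expression in braces on the left of (11) is thus $q\psi(z)\mathcal S_0h(y)+o(1)$. By (A.4),
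$$T_2\cdot\tilde r=-\psi(z)\,y\cdot h(y)\,(q-d_*^2/2)+o(1).$$
The functions $h(y)$ and $y\cdot h(y)$ are bounded and Lipschitz, so $|(T_2-T_2')\cdot(r-r')|\le C\Delta^2$ on $\mathcal G_n$. Lemma 6 removes the last term of (11), and Lemma 7 removes the term in $d_*^2$. Dividing by $q$,
$$E[\psi(z)f(D)\,\mathcal S_0h(y)]=-2E[\psi(z)f'(D)(v\cdot w)\,y\cdot h(y)]+o(1).\tag{A.7}$$

By Lemma 7, the integrands on the right of (A.6) and (A.7) differ by $o_p(1)$. They are uniformly integrable, because exchangeability gives $E\|y\|^2=mEt=O(1)$. The two left sides therefore differ by $o(1)$. Taking $f=1$ in (A.7) gives $E[\psi(z)\mathcal S_0h(y)]\to0$, and adding these two statements proves (13). ∎
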